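# On the distance between the cumulative sum diagram and its greatest convex minorant for sequentially chosen design points

Claude

*Autonomous unpublished manuscript*

Running headline: Cusum diagram under sequential design.

## Abstract

The supremum distance between the cumulative sum diagram and its greatest convex minorant is studied when each design point may depend on the earlier responses. The regression function has slope bounded away from zero and infinity, and the errors are i.i.d., centred and nondegenerate, with a finite moment generating function near zero. The design points are distinct, and their discrepancy is measured from a density bounded away from zero and infinity.

The smallest attainable distance is shown to jump at discrepancy $(\log n/n)^{1/3}$. Below a constant multiple of this value, no design beats the Kiefer–Wolfowitz rate $(\log n/n)^{2/3}$. At a larger multiple, an explicit design reduces the distance to the order of the largest absolute error divided by $n$, which is optimal among designs with vanishing discrepancy. At that multiple, if design points are specified by $n^\beta$ bits, $0<\beta\le1/3$, the best distance is $n^{-2/3-\beta}$ up to logarithms. The order of the largest attainable distance is also found, for vanishing discrepancy and at least $2\log_2n$ bits.

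**Keywords:** discrepancy, greatest convex minorant, isotonic regression, Kiefer–Wolfowitz theorem, sequential design.

## 1 Introduction

The least squares estimate of an increasing regression function is the slope of the greatest convex minorant (GCM) $\tilde G_n$ of the cumulative sum diagram (CSD) $G_n$. The diagram is much easier to analyse than its minorant, and many arguments depend on replacing one by the other. The error in this replacement is usually controlled by

$$\|G_n-\tilde G_n\|=O_P(h_n^2),\qquad h_n=(\log n/n)^{1/3},\tag{1}$$

where $\|\cdot\|$ is the supremum norm.

Results of this kind begin with Kiefer & Wolfowitz (1976), who treated monotone densities. Durot & Tocquet (2003) proved (1) for equally spaced regressors and showed that the order is exact. Pal & Woodroofe (2006) extended (1) to regressors whose empirical distribution function is within $o(n^{-1/3})$ of a distribution with a density bounded above and away from zero. Durot & Lopuhaä (2014) gave a general theorem covering several monotone models. In these regression results the errors are independent given the design.

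An experimenter who selects the regressors, as in a dose-response study, may do so after seeing earlier responses. This article asks how far (1) can then be improved. The exponent $1/3$ in the condition of Pal and Woodroofe turns out to be the dividing line. Under their condition, no sequential design improves the rate. If a discrepancy equal to a large constant times $h_n$ is allowed, the distance can be made as small as $O_P(1/n)$ for bounded errors, and $O_P(\sqrt{\log n}/n)$ for normal errors. In effect, the CSD itself can be made convex up to the size of a single observation.

The assumptions and results are stated in Section 2, together with two lemmas. In Section 3 we construct the design and prove that it is optimal within a factor of three, among designs with vanishing discrepancy. The design uses points that are very close together. We show that this is unavoidable, and find the trade-off between precision and distance at the critical discrepancy, up to logarithms. We also find the worst distance a sequential design can produce. Section 4 uses this to decide when (1) remains valid for all such designs.

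Several ingredients have precedents. Keeping partial sums small by taking a term of the opposite sign is the one-dimensional case of the rearrangement lemma of Steinitz (1913). For online balancing problems, see Bansal & Spencer (2020) and Russo & Wei (2026). In our problem each term must be given its position before its value is seen. The worst-case example adapts the bisection argument of online learning; see Kotłowski, Koolen & Malek (2016) for isotonic regression and Ben-David, Pál & Shalev-Shwartz (2009) for its use with batches. Ben-Eliezer & Yogev (2020) and Alon et al. (2021) showed how limited precision restricts an adaptive adversary. Those arguments concern how large the fluctuations can be made, while our main results concern how small they can be made.

## 2 Preliminary results

The observations are

$$Y_i=\mu(x_i)+\epsilon_i,\qquad i=1,\dots,n,$$

where $i$ denotes time. In a *sequential design*, the $x_i$ are distinct points of $[0,1]$, and $x_i$ is a measurable function of $Y_1,\dots,Y_{i-1}$ and of a randomization independent of the errors. The rule may depend on $n$.

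Let $t_1<\dots<t_n$ be the ordered design points and $\Lambda_n$ their empirical distribution function. The CSD is the linear interpolation of $G_n(0)=0$ and

$$G_n(j)=\frac1n\sum_{i:\,x_i\le t_j}Y_i,\qquad j=1,\dots,n.$$

Write $D_n=n\|G_n-\tilde G_n\|$ and $M_n=\max_{i\le n}|\epsilon_i|$, and let $\hat\mu_j=n\{\tilde G_n(j)-\tilde G_n(j-1)\}$ be the isotonic estimate at $t_j$.

**Assumptions:**

**A1** The target distribution $\Lambda$ on $[0,1]$ has a density bounded above and away from zero.

**A2** There are constants $0<A\le B$ with $A(y-x)\le\mu(y)-\mu(x)\le B(y-x)$ for $x<y$.

**A3** The errors are i.i.d. from a distribution $F$ with mean zero, variance $\sigma^2>0$, and a finite moment generating function near the origin.

We write w.h.p. for "with probability tending to one". A design has *discrepancy* $\pi_n$ if $\|\Lambda_n-\Lambda\|\le\pi_n$ w.h.p. It has *resolution* $b_n$ if its points always lie in a nonrandom set with at most $2^{b_n}$ elements. Necessarily $b_n\ge\log_2n$, and $b_n=\infty$ means no restriction. The letters $c,C$ denote positive constants that may change from line to line.

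**Theorem 1** *Under A1–A3 there are positive constants $c,c_1,c_2$ with the following properties.*

*(a) Every sequential design with discrepancy $c_1h_n$ has $\|G_n-\tilde G_n\|\ge ch_n^2$ w.h.p.*

*(b) Some sequential design with discrepancy $c_2h_n$ has*
$$n\|G_n-\tilde G_n\|\le3M_n+o_P(1).$$

*(c) Every sequential design with discrepancy $o(1)$ has*
$$n\|G_n-\tilde G_n\|\ge M_n-o_P(1).$$

The design in (b) uses $\Lambda$, $A$ and one constant determined by $F$. It needs no other knowledge of $\mu$.

**Theorem 2** *Assume A1–A3, and let $c_2$ be as in Theorem 1.*

*(a) Every sequential design with discrepancy $c_2h_n$ and resolution $b_n$ has, w.h.p.,*
$$\|G_n-\tilde G_n\|\ge c\,n^{-2/3}b_n^{-1}(\log n)^{-7/3}.$$

*(b) If $(\log n)^{34}\le b_n\le n^{1/3}$, some such design has, w.h.p.,*
$$\|G_n-\tilde G_n\|\le C\,n^{-2/3}b_n^{-1}(\log n)^5.$$

*(c) For every sequential design with resolution $O(\log n)$, whatever its discrepancy, there is $c>0$ with $\|G_n-\tilde G_n\|\ge c\,n^{-2/3}(\log n)^{-10/3}$ w.h.p.*

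**Theorem 3** *Assume A1–A3. Let $1/n\le\pi_n\to0$ and $2\log_2n\le b_n\le\infty$, and put*
$$r_n=h_n^2+\min\{\pi_n,(\pi_nb_n/n)^{1/2}\}.$$
*Every sequential design with discrepancy $\pi_n$ and resolution $b_n$ has $\|G_n-\tilde G_n\|\le Cr_n$ w.h.p. Some such design has $\|G_n-\tilde G_n\|\ge cr_n$ w.h.p.*

Replacing $x_i$ by $\Lambda(x_i)$ and $\mu$ by $\mu\circ\Lambda^{-1}$ preserves the CSD, the discrepancy and the resolution, and changes only the constants in A2. From now on $\Lambda$ is uniform. In particular, $|t_j-j/n|\le\|\Lambda_n-\Lambda\|$.

We start with some deterministic facts. For a finite sequence $y$, let $D(y)$ be the supremum distance between its partial sum polygon and the GCM of that polygon, and let $\hat y$ be the sequence of slopes of the GCM. A *run* is a set of consecutive indices. The partial sums of $y-\hat y$ lie in $[0,D(y)]$, so

$$\Big|\sum_{i\in R}(y_i-\hat y_i)\Big|\le D(y)\quad\text{for every run }R.\tag{2}$$

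If the run $R_1$ precedes the run $R_2$ and $\theta$ is real, then $\hat y\le\theta$ on $R_1$ or $\hat y\ge\theta$ on $R_2$. Hence

$$D(y)\ge\min\Big\{\sum_{i\in R_1}(y_i-\theta),\ \sum_{i\in R_2}(\theta-y_i)\Big\}.\tag{3}$$

**Lemma 1** *Let $y_i=s_i+e_i$ with $s$ nondecreasing, and let $\ell$ be a positive integer. Suppose that $|\sum_Re_i|\le d$ for all runs $R$ of length at most $2\ell$, and that $s_{i+\ell}-s_i>2d/\ell$ whenever both terms are defined. Then every linear piece of the GCM has length less than $2\ell$, and $D(y)\le d$.*

*Proof:* Suppose a maximal linear piece has length at least $2\ell$. The polygon lies above its chord there, so the mean of the first $\ell$ terms is at least the mean of the last $\ell$. The hypotheses give the opposite strict inequality.

On each piece, the polygon of $s$ lies below its chord. At a knot, the polygon of $e$ minus its chord is a convex combination of one run sum and the negative of another, so it is at most $d$. ∎

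When $\ell$ is the length of $y$, the condition on $s_{i+\ell}-s_i$ is void.

Next let $S_k=\epsilon_1+\dots+\epsilon_k$. We use three standard consequences of A3. The first is Bernstein's inequality,

$$P(|S_k|>u)\le2\exp\{-c\min(u^2/k,u)\}.\tag{4}$$

The second is the moderate deviation theorem (Dembo & Zeitouni, 1998, Theorem 3.7.1): if $u/\sqrt k\to\infty$ and $u/k\to0$, then $\log P(\pm S_k\ge u)\sim-u^2/(2\sigma^2k)$. The third is that, for some $\gamma>0$,

$$P(\pm S_k\ge2\gamma\sqrt k)\ge\gamma\quad\text{for all }k\ge1.\tag{5}$$

This follows from the central limit theorem for large $k$, and for the other $k$ because $S_k$ is centred and nondegenerate.

The errors need not be independent when arranged by position. The following form of optional skipping (Doob, 1936) replaces independence. The *list* of a set $I$ consists of the errors observed in $I$, in order of arrival, followed by fresh independent variables with distribution $F$.

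**Lemma 2** *The lists of finitely many disjoint nonrandom Borel sets are independent i.i.d. sequences with distribution $F$.*

*Proof:* Reveal the fresh variables after time $n$, visiting the lists cyclically. Attach bounded functions with $F$-mean one to finitely many positions in the lists. The position of each error is known before its value. So the product of these functions over the positions filled so far is a martingale, and the full product has mean one. This identifies the joint law. ∎

Let $N(I)$ be the number of design points in $I$, and $S(I)$ the sum of their errors. Consider a nonrandom family of at most $e^v$ intervals, where $v\ge\log n$. Lemma 2, (4) and a union bound over the intervals and the possible counts give, w.h.p.,

$$|S(I)|\le C\sqrt{v\max\{N(I),v\}}\quad\text{for all }I\text{ in the family}.\tag{6}$$

## 3 The CSD and its GCM under sequential design

**Proof of Theorem 1(a)**

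Let $\delta=4c_1h_n$, $k=\lceil n\delta/2\rceil$ and $u=Bn\delta^2$. Take $\lfloor1/(2\delta)\rfloor$ disjoint pairs of adjacent cells of length $\delta$. W.h.p. every cell contains between $n\delta/2$ and $3n\delta/2$ design points.

Call a list positive if its partial sums with indices $k,\dots,3k$ are all at least $3u$, and negative if they are all at most $-3u$. By moderate deviations,

$$P(\pm S_k\ge4u)=\exp\{-(16+o(1))B^2n\delta^3/\sigma^2\}.$$

Choose $c_1$ so that this equals $n^{-1/8+o(1)}$. By Kolmogorov's inequality, the walk moves by more than $u$ during the next $2k$ steps with probability at most $2k\sigma^2/u^2\to0$.

By Lemma 2, each pair therefore has a positive list on the left and a negative list on the right with probability at least $n^{-1/4+o(1)}$, independently over pairs. There are $n^{1/3+o(1)}$ pairs, so w.h.p. some pair has this property. Take $\theta$ to be the value of $\mu$ at the common endpoint of its cells. Both sums in (3) are at least $3u-B\delta\cdot3n\delta/2\ge u$. Thus $D_n\ge16Bc_1^2nh_n^2$. ∎

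**A design with an almost convex diagram:**

The design works in rounds, each confined to a very short interval. Within a round, some observations are *settled* and the rest are *pending*. The settled ones lie on the left, and their partial sums follow a convex polygon. Each new point is placed between the two groups, so we can decide after seeing its response which group it joins.

The slope of the polygon is first kept slightly below the local mean, which builds up a stock of large pending responses. It is then raised slightly above the local mean, which uses up the stock. When nothing is pending, the design moves to the right.

We analyse the design deterministically, with enough generality for Theorem 2. Fix $\gamma>0$ and $\kappa\ge6$. Let $L,m$ be integers depending on $n$ such that

$$L\to\infty,\qquad m\ge L^{60},\qquad m^{4/3}L=o(n).\tag{7}$$

Put

$$w(k)=\sqrt{L/k},\qquad w=w(m),\qquad\eta=L^{-2},\qquad p=L^6,\qquad\Delta=m^{1/3},$$

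and $H=3+\lceil60mw/\eta\rceil$. In place of A2, suppose that

$$6w\le\frac mn\cdot\frac{\mu(y)-\mu(x)}{y-x}\le\kappa w\qquad(x<y).\tag{8}$$

The design has four parts.

*Pilot.* Observe at $jmL/n$, $j=1,\dots,p$. Let $s_p$ be the mean response minus $\eta$.

*Slopes and stopping.* Rounds now follow one another. Each time $j$ in a round receives a slope $s_j$, and we put

$$Z_j=\sum_{i=p+1}^j(Y_i-s_i).$$

Consider a round that starts after $T$ observations, and let $\bar Y_k$ be the mean of its first $k$ responses. Set $s_{T+k}=s_T$ for $k<L$, and

$$s_{T+k}=\max\{s_{T+k-1},\ \bar Y_k-3w(k)\}\qquad(L\le k\le m).$$

After these $m$ steps there are two cases.

- If $n-T\ge12m$, use the slope $\bar Y_m+3w$ until $Z\le0$. Then start a new round.
- Otherwise this is the last round. Keep the slope unchanged until the first $j\ge T+m$ with $Z_j\ge\eta(n-j-\Delta)$. Then use the slope $\bar Y_m+\eta$ until $Z\le0$.

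*Positions within a round.* Call a response *low* if it is below $s_T-\eta$, *high* if it is above $s_T+5\eta$, and *neutral* otherwise. The $i$th observation to be settled, counting over all rounds, is matched with the slope $s_{p+i}$. Let $V$ be the current sum of response minus matched slope over all settled observations.

Suppose $k$ observations are pending. Let $x^*$ be the largest settled point of the round, or $T/n$ if there is none. Observe at

$$x^*+n^{-3-k},$$

and declare the new observation pending. Then repeatedly settle the most recent pending observation. Stop when none remains, or when the most recent one is *blocked*, meaning that it is high and $V>0$, or low and $V\le0$.

*Remainder.* If the last round ends at time $N$, make the remaining observations at $1-jmL/n$, $j=1,\dots,n-N$.

The experiment always stops at time $n$. If an instruction calls for a point other than an unused multiple of $n^{-H}$ in $[0,1)$, finish with arbitrary unused multiples. The proofs below show that this provision is not needed when the errors, in order of arrival, satisfy the following conditions.

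**E1** For every $k$, any $k$ consecutive errors have sum at most $\frac12\sqrt{L\max(k,L)}$ in absolute value.

**E2** Any $L$ consecutive errors include one that is at least $2\gamma$ and one that is at most $-2\gamma$.

Until the end of Proposition 1, assume (7), (8), E1 and E2, and take $n$ large.

Each point of a round is at most $n^{-3}$ to the right of $T/n$ or of an earlier point of that round. So the round lies in $(T/n,T/n+n^{-2})$, where $\mu$ differs from $\nu=\mu(T/n)$ by at most $1/n$. Consequently the variables $Y_i-\nu$ satisfy E1 without the factor $\frac12$, and E2 with $\gamma$ in place of $2\gamma$. In particular,

$$|Y_i-\nu|\le L,\qquad|\bar Y_k-\nu|\le w(k)\quad(k\ge L).$$

**Lemma 3** *The slopes are nondecreasing. Within each round they lie in $[\nu-2\eta,\nu+2\eta]$ and increase by at least $4w$. Each round has fewer than $12m$ observations and ends when $Z$ passes from a positive to a nonpositive value. The last round ends at a time $N\in[n-2\Delta,n]$, and $|Z_j|\le60mw$ throughout.*

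*Proof:* We show by induction that each round starts with

$$\nu-2\eta\le s_T\le\nu-2w,\qquad-2L\le Z_T\le0,\qquad n-T\ge2m.\tag{9}$$

The pilot mean differs from $\mu(p/n)$ by at most $w(p)+\kappa wpL=o(\eta)$. Also $w=o(\eta)$ and $Z_p=0$. This gives (9) for the first round.

Assume (9). The first $m$ slopes are at most $\nu-2w$, and $s_{T+k}\ge\nu-4w(k)$ for $L\le k\le m$. Since $\sum_{k\le m}w(k)\le2mw$, we have, for $k\le m$,

$$-2L-mw\le Z_{T+k}\le mw+2\eta L+8mw\le10mw.$$

Moreover,

$$Z_{T+m}\ge-2L-mw+2mw=mw-2L>0.$$

Suppose $n-T\ge12m$. The next slope lies in $[\nu+2w,\nu+4w]$. After $9m$ further steps, $Z$ would be at most $10mw+3mw-18mw<0$. So the round has between $m$ and $10m$ observations, and $Z\le13mw$ during it. Its final value is at least $-L-4w\ge-2L$. By (8), the next round has $\nu'\in[\nu+6w,\nu+10\kappa w]$. Thus (9) holds again.

Now suppose $2m\le n-T<12m$. The unchanged slope lies in $[\nu-4w,\nu-2w]$. While it is in use,

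$$mw-2L\le Z\le10mw+\sqrt{11}\,mw+44mw\le58mw.$$

The inequality $Z_j\ge\eta(n-j-\Delta)$ fails at $j=T+m$, since $w=o(\eta)$, and holds once $j\ge n-\Delta$. Let $j$ be the first time it holds, and put $u=n-j-\Delta$. Since it failed at time $j-1$,

$$\eta u\le Z_j\le\eta u+2L.$$

It follows that $u>0$ and $n-j=O(m^{1/2}L^{5/2})$. The final slope is within $w$ of $\nu+\eta$. So for $k\le n-j$, up to the end of the round,

$$|Z_{j+k}-\eta(u-k)|\le3L+\sqrt{(n-j)L}+(n-j)w=O(m^{1/4}L^{7/4})=o(\eta\Delta),$$

by (7). Thus $Z_{j+k}>0$ for $k\le u-\Delta$, while $Z_{j+k}$ would be negative at $k=u+\Delta=n-j$. The round ends in $[n-2\Delta,n]$, and $|Z|\le60mw$ during it.

In both cases the slopes start in $[\nu-2\eta,\nu-2w]$ and end in $[\nu+2w,\nu+2\eta]$. ∎

**Lemma 4** *Observations are settled in increasing order of position. Nothing is pending at the end of a round, and at most $60mw/\eta$ observations are pending after any step. After every individual settlement, $|V|\le M_n+6/L$.*

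*Proof:* We argue round by round, starting with nothing pending.

Suppose $y=x^*+n^{-3-k}$ was placed when $k$ observations were pending. As long as $y$ is pending, so are those $k$. Each point placed in this period is therefore at most $n^{-4-k}$ to the right of $x^*$ or of another point placed after $y$. There are fewer than $n$ such points, so all lie to the left of $y$. Thus each new point lies between the settled and the pending points, and the most recent pending point is the leftmost. This proves the first assertion.

After each step one of the following holds:

1. nothing is pending;
2. all pending responses are high and $V>0$;
3. all pending responses are low and $V\le0$.

Indeed, if the new observation is blocked, it has the same type as those already pending. If it is settled, the others are all of one type, and settling stops only when they are exhausted or blocked.

If $k$ observations are pending, $Z-V$ is the sum of their responses minus the last $k$ slopes. These slopes lie in $[s_T,s_T+4\eta]$ by Lemma 3. Hence $Z-V\ge k\eta$ in case 2 and $Z-V\le-k\eta$ in case 3. It follows that $k\le|Z|/\eta\le60mw/\eta$, and that $Z>0$ exactly when $V>0$.

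Just before the last step of the round, $Z>0$. So $V>0$ and no low response is pending. If the new response is low, it is settled at once. After the step $Z\le0$, which excludes case 2. Therefore nothing is pending.

It remains to bound $V$. A settlement changes $V$ by at most $M_n+3\eta$ in absolute value. So a maximal stretch of positive values of $V$ starts at a value of at most $M_n+3\eta$. During the stretch no high response is settled. Any increase comes from a neutral response, which is settled on arrival and contributes at most $5\eta$.

A response $Y_i\le\nu-\gamma$ arriving during the stretch is low. It is settled on arrival and lowers $V$ by at least $\gamma/2$. Such a response occurs among any $L$ consecutive arrivals, and the arrivals in between raise $V$ by at most $5\eta L=5/L<\gamma/2$. Hence $V\le M_n+3\eta+5/L$ throughout the stretch. The same argument, with high and low exchanged, bounds $V$ from below on its nonpositive stretches. ∎

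**Proposition 1** *Under (7), (8), E1 and E2, for large $n$, the design points are distinct multiples of $n^{-H}$, and*
$$\|\Lambda_n-\Lambda\|\le13m/n,\qquad D_n\le3M_n+13/L.$$

*Proof:* Call the pilot and remainder points *isolated*. By (7), they are at mutual distances of at least $mL/n$. They are multiples of $1/n$, so they lie outside the intervals used by the rounds. The first assertion now follows from Lemma 4.

For $p<i\le N$ we have $|x_i-i/n|\le12m/n$. There are at most $p+2\Delta=o(m)$ other indices. This gives the discrepancy bound.

Give each isolated point the slope matched with the nearest nonisolated point to its left. That point is within $12m/n$. By (8) and Lemma 3, the isolated response differs from its slope by at most $M_n+3\eta$.

We have now written the responses, in order of position, as a nondecreasing sequence of slopes plus residuals. Take $\ell=25m$. By the discrepancy bound, a run of length at most $2\ell$ contains at most one isolated point. By Lemma 4, its residual sum has absolute value at most

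$$2(M_n+6/L)+M_n+3\eta\le d:=3M_n+13/L.$$

Any $\ell+1$ consecutive points contain a whole round, so the slope increases across them by at least $4w$. Since $M_n\le L/2$, we have $4w>2d/\ell$. Lemma 1 completes the proof. ∎

**Proof of Theorem 1(b)**

Take $\gamma$ from (5), and put

$$L=\lceil K\log n\rceil,\qquad m=\lceil(6n/A)^{2/3}L^{1/3}\rceil.$$

Then (7) holds, and (8) holds for large $n$ with $\kappa=7B/A$. By (4) and (5), the probability that E1 or E2 fails is at most

$$2n^2e^{-cL/4}+2n(1-\gamma)^L.$$

This tends to zero when $K$ is large enough, depending only on $F$. Apply Proposition 1, and take $c_2=15(6/A)^{2/3}K^{1/3}$. ∎

**Proof of Theorem 3**

Write $\omega_n=\min\{n\pi_n,(n\pi_nb_n)^{1/2}\}$, so that $nr_n=nh_n^2+\omega_n$.

For the upper bound, divide $[0,1]$ into cells of length $\pi_n$, the last possibly shorter. W.h.p. each cell has at most $3n\pi_n$ points. A run in the ordered sample consists of consecutive whole cells and at most two partial cells.

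For the whole cells, use (6) with $v=2\log n$. By Lemma 2 and Bernstein's inequality for the absolute errors, w.h.p. the sum of absolute errors in every cell is at most $C(n\pi_n+\log n)$. If $b_n\le n\pi_n$, apply (6) also with $v=2b_n$, to all intervals with endpoints at possible design points. This bounds the error sum over any partial cell by $C(n\pi_nb_n)^{1/2}$. Thus for $\ell\ge\log n$, w.h.p. all runs of length at most $2\ell$ have error sums bounded in absolute value by

$$d=C(\sqrt{\ell\log n}+\omega_n).$$

Take $\ell=\lceil K'n(\sqrt{r_n}+\pi_n)\rceil$ with $K'\ge4$. Since $r_n\ge h_n^2$ and $b_n\ge\log n$,

$$(n\sqrt{r_n}\log n)^{1/2}\le nr_n,\qquad(n\pi_n\log n)^{1/2}\le\omega_n+\log n\le nr_n.$$

Hence $d\le C\sqrt{K'}\,nr_n$. Also,

$$\mu(t_{i+\ell})-\mu(t_i)\ge A(\ell/n-2\pi_n)\ge A\ell/(2n),$$

which exceeds $2d/\ell$ when $K'$ is large. Lemma 1, with $s_i=\mu(t_i)$, gives $D_n\le d$.

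For the lower bound, if $\omega_n\le nh_n^2$, use $x_i=i/n$ and Theorem 1(a). For the other values of $n$, put

$$k=\lfloor n\pi_n/4\rfloor,\qquad a=\lfloor\min(k,b_n/3)\rfloor,\qquad q=\lfloor k/a\rfloor.$$

Along these values $a\to\infty$ and $a\sqrt q\ge c\,\omega_n$.

Make $aq$ observations at fixed points of $(0,1/(2n))$, and let $\theta$ be their mean. Then observe $a$ batches of size $q$. Each batch is equally spaced inside the middle third of a working interval, initially $(1/(2n),1/n)$. If the batch mean exceeds $\theta$, the right third becomes the working interval. Otherwise the left third does. Finally take $x_i=i/n$ for $i>2aq$.

The discrepancy is at most $(2aq+1)/n\le\pi_n$. The number of possible points is at most $n+q2^a\le2^{b_n}$.

The batches with mean above $\theta$ all lie to the left of the other batches. Let $U_1,\dots,U_a$ be the batch error sums, which are i.i.d. The total effect of replacing the regression values by $\theta$ is $O_P(\sqrt{aq})$. Thus (3) gives

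$$D_n\ge\min\Big\{\sum_jU_j^+,\ \sum_jU_j^-\Big\}-O_P(\sqrt{aq}).$$

By (5), w.h.p. both sums are at least $\gamma^2a\sqrt q$. Hence $D_n\ge c\,\omega_n\ge c\,nr_n/2$ w.h.p. ∎

**Proof of Theorem 1(c)**

We may assume $\pi_n\ge1/n$. Use $\ell$ and $d$ from the preceding proof, with $b_n=\infty$. Then $\ell=o(n)$, $d/\ell\to0$, and w.h.p. every linear piece of the GCM is shorter than $2\ell$.

Let $\ell\le i\le n-\ell$. The value $\hat\mu_i$ is at most the mean of the $\ell$ responses following the left endpoint of its piece. It is at least the mean of the $\ell$ responses ending at the right endpoint. Therefore, uniformly in these $i$,

$$|\hat\mu_i-\mu(t_i)|\le d/\ell+B(2\ell/n+2\pi_n)\to0.$$

Applying (2) to single indices shows that $D_n+o_P(1)$ is at least the largest absolute error observed in $I=[2\ell/n,1-2\ell/n]$.

W.h.p. at most $5\ell$ points lie outside $I$. Compare the first $5\ell$ absolute errors in the list of $I^c$ with the first $n-5\ell$ in the list of $I$. By Lemma 2 and exchangeability, the first maximum exceeds the second with probability at most $5\ell/n\to0$. So $M_n$ is attained in $I$ w.h.p. ∎

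**The precision required:**

We now prove a lower bound for all designs of limited resolution. Many intervals must acquire a large error sum at some time. Later observations cannot remove these sums on average, because their contribution is a martingale. If the CSD is nearly convex, the sums must then appear in the estimation error $\hat\mu-\mu$, which is too small to account for them.

**Proposition 2** *Under A1–A3 there is $c_0\in(0,1]$ with the following property. Let a sequential design have discrepancy $\pi_n$ and finite resolution $b=b_n$, and put*
$$\rho=\min\{\pi_n+h_n,(b/n)^{1/3}\},\qquad d=\frac{c_0}{b\rho(\log n)^2}.$$
*Then $P(D_n\le d)\to0$ along the values of $n$ for which $d\ge1$.*

*Proof:* The constants below do not depend on $c_0$. Note that $h_n\le\rho\le1$, $b\le n$ and $d\le1/\rho\le n\rho^2$.

First we bound $W=\sum_i|\hat\mu_i-\mu(t_i)|$. W.h.p. the ordered sample can be divided into $O(1/\rho)$ runs, each with $O(n\rho)$ points and error sum $O(n\rho^2)$. If $\rho=\pi_n+h_n$, use cells of length $\rho$ and (6) with $v=\log n$. Otherwise use runs of $\lceil n\rho\rceil$ points and (6) with $v=2b$.

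On any run $R$,

$$\sum_{i\in R}|\hat\mu_i-\mu(t_i)|\le\Big|\sum_{i\in R}(\hat\mu_i-\mu(t_i))\Big|+|R|\,(\operatorname{osc}_R\hat\mu+\operatorname{osc}_R\mu),$$

where osc denotes maximum minus minimum. If $D_n\le d$, the first term is $O(n\rho^2)$ by (2). By monotonicity, the oscillations add up to at most $2B+2M_n$, which is $O(\log n)$ w.h.p. So, outside an event of vanishing probability,

$$D_n\le d\quad\Longrightarrow\quad W\le Cn\rho\log n.\tag{10}$$

Next, halve the ordered set of possible design points repeatedly. This produces a binary tree of intervals with singleton leaves, in which each point belongs to at most $b+2$ nodes. *Mark* a node when the sum of the errors observed in it so far first reaches $3d$ in absolute value. Let $\xi_I$ be the sign of that sum.

By the central limit theorem, uniformly in $d\ge1$, a sum of $\lceil Cd^2\rceil$ errors exceeds $6d$ in absolute value with probability at least $1/2$. Hence there is $\ell$, with $2\le\ell\le Cd^2\log n$, such that the walk stays in $(-3d,3d)$ for $\ell$ steps with probability at most $n^{-3}$.

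At most $n(b+2)$ nodes are ever visited. Apply Lemma 2 to each node, conditionally on the past just before its first error is revealed. The expected number of unmarked nodes with $N(I)\ge\ell$ is then at most $n(b+2)n^{-3}\to0$.

Call a node heavy if $N(I)\ge\ell$. The root is heavy for large $n$, and the leaves are not. Every design point therefore lies in a nonheavy child of a heavy node, so there are at least $n/(2\ell)$ heavy nodes. Thus w.h.p. at least $k=\lfloor n/(2\ell)\rfloor$ nodes are marked.

Let $\mathcal M$ consist of the first $k$ marked nodes, or all of them if there are fewer, with ties broken in a fixed order. Let $a_i$ be the sum of $\xi_I$ over the nodes of $\mathcal M$ that contain $x_i$ and were marked before time $i$. When $|\mathcal M|=k$,

$$\sum_{I\in\mathcal M}\xi_IS(I)\ge3dk+\sum_{i=1}^na_i\epsilon_i.$$

The $a_i$ are predictable and $|a_i|\le b+2$. So the last sum has mean zero and variance at most $\sigma^2n(b+2)^2$. Since $n\rho^2\to\infty$, its absolute value is at most $bn\rho$ w.h.p.

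On the other hand, if $D_n\le d$, then (2) gives

$$\sum_{I\in\mathcal M}|S(I)|\le dk+(b+2)W.$$

Combine these inequalities with (10). Outside an event of vanishing probability, $D_n\le d$ implies $2dk\le Cbn\rho\log n$. But $dk\ge n/(Cd\log n)$. We would obtain

$$1\le Cdb\rho(\log n)^2=Cc_0,$$

which is false for small $c_0$. ∎

**Proof of Theorem 2**

For (a), apply Proposition 2 with $\rho\le(c_2+1)h_n$. For those $n$ with $d<1$, Theorem 1(c) gives $D_n\ge\sigma/2$ w.h.p., which suffices. For (c), apply the proposition with $\pi_n=1$.

For (b), we run the design of Proposition 1 on batches. Keep $L=\lceil K\log n\rceil$, and put

$$q=\lceil n^{2/3}L^8/b_n^2\rceil,\qquad n'=\lceil n/q\rceil,\qquad m=\Big\lceil\Big(\frac{6n'}{A\sqrt q}\Big)^{2/3}L^{1/3}\Big\rceil.$$

Then $m$ is of order $b_n^2L^{-23/3}$, and $m/n'\sim(6/A)^{2/3}K^{1/3}h_n$. The bounds on $b_n$ give (7) with $n'$ in place of $n$.

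Use the design for sample size $n'$. When it calls for $x$, observe at $x+j\delta$, $0\le j<q$, where $\delta=n^{-H-2}$. Report the sum of the responses divided by $\sqrt q$. The last batch may be incomplete, but its response is not needed to choose any point. For the analysis, complete it with fictitious observations.

Extend $\mu$ beyond 1 with slope $A$. The reported responses have regression function $q^{-1/2}\sum_j\mu(x+j\delta)$. Its difference quotients lie in $[A\sqrt q,B\sqrt q]$, so (8) holds. By (4) and (5), w.h.p. the individual errors satisfy E1 and the reported errors satisfy E1 and E2. Proposition 1 then bounds the distance $D^*$ for the reported sequence by $2L$.

The actual design has discrepancy at most $13m/n'+O(q/n)\le c_2h_n$. Its resolution is

$$O(H\log n)=O(m^{1/2}L^{7/2})=O(b_nL^{-1/3}),$$

which is at most $b_n$ for large $n$.

Give each observation a slope equal to the isotonic fit of its batch divided by $\sqrt q$. These slopes are nondecreasing in position. By (2), the residual sum over consecutive whole batches is at most $\sqrt qD^*$ in absolute value. Over a run within a batch, it is at most $\sqrt qD^*+L\sqrt q+1$, by (2) and E1. All run sums are therefore $O(L\sqrt q)$. Removing the fictitious observations, which form one run, at most doubles this bound. Lemma 1 gives

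$$D_n\le CL\sqrt q\le Cn^{1/3}(\log n)^5/b_n.\qquad∎$$

## 4 Applications

**Designs on a grid:**

Assume A1–A3 and the condition $\pi_n=o(n^{-1/3})$ of Pal and Woodroofe. If $b_n=O((\log n)^{4/3})$, then $r_n=O(h_n^2)$. By Theorems 1(a) and 3, every such sequential design has distance of exact order $(\log n/n)^{2/3}$. This covers designs on any grid of polynomial size, however the points depend on past responses.

The exponent $4/3$ is sharp. If $b_n/(\log n)^{4/3}\to\infty$, let $n^{1/3}\pi_n$ tend to zero slowly enough. Then $r_n/h_n^2\to\infty$, and Theorem 3 gives a sequential design that satisfies their discrepancy condition but violates (1). This does not contradict their theorem, because the errors are no longer independent given the design.

**Unrestricted resolution:**

Let $b_n=\infty$ and $1/n\le\pi_n\to0$. By Theorem 3, (1) holds for all sequential designs of discrepancy $\pi_n$ if and only if $\pi_n=O(h_n^2)$.

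The weaker relation $\|G_n-\tilde G_n\|=o_P(n^{-1/2})$ is what transfers a functional central limit theorem from the CSD to the GCM. It holds for all these designs if and only if $\pi_n=o(n^{-1/2})$. So it can fail for a sequential design whose discrepancy has the same order as that of an i.i.d. sample.

**Integral functionals:**

Let $\hat\mu(t_j)=\hat\mu_j$. Summation by parts gives, for any function $f$ of total variation $\mathrm{TV}(f)$,

$$\Big|\frac1n\sum_if(x_i)\{\hat\mu(x_i)-Y_i\}\Big|\le\mathrm{TV}(f)\,\|G_n-\tilde G_n\|.$$

Under the design of Theorem 1(b), isotonization therefore changes these functionals by at most $\{3M_n+o_P(1)\}/n$, uniformly over $\mathrm{TV}(f)\le1$.

## 5 Conclusion

Under A1–A3, the Kiefer–Wolfowitz rate is a lower bound for every sequential design with discrepancy $c_1(\log n/n)^{1/3}$. Increasing the constant removes this barrier, and the smallest distance falls to the scale of the largest single error divided by $n$. At that discrepancy, each polynomial gain in distance requires the same polynomial increase in the number of bits per design point, up to logarithms. These statements concern the distance between the two diagrams. No faster rate for estimating $\mu$ is claimed.

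We have not determined whether $c_1$ and $c_2$ can be replaced by a single critical constant. The exact logarithmic factors in Theorem 2 also remain open, as does the best trade-off at larger discrepancies.
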